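\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\calN{\mathcal{N}}
\def\calF{\mathcal{F}}
\def\calM{\mathcal{M}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A dimension threshold for the harmonic mean bound of independent non-identical normal vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia showed that, under a non-dispersion condition, the median of independent variables $X_k\sim\calN(\theta,\sigma_k^2)$ has error $O_P\big(n^{1/2}/\sum_k\sigma_k^{-1}\big)$. We determine how far this bound extends to independent vectors $X_k\sim\calN(\theta,\Sigma_k)$ in $\RR^d$ with unknown positive definite covariances. One estimator is required to attain the bound in each fixed direction that satisfies the non-dispersion condition with a fixed constant. This is possible with no dimension factor if $d\le c\sqrt n/\log n$. If $d\gg\sqrt n/\log n$, every estimator loses an unbounded factor, and if $d\ge C\sqrt n$, no finite factor suffices. Without the condition, our estimator attains the bound with the $Cd\log n$ smallest directional standard deviations removed from the sum. This number has the optimal order when $3\le d\le n^{1-\gamma}$ for a fixed $\gamma>0$. The estimator is randomized, and we do not claim that it can be computed efficiently.
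\end{abstract}

\section{Introduction}\label{sec:intro}
The sample median is a standard estimator of location when observations have unequal and unknown precision; see \cite{MW}, \cite{CDKL}, \cite{PJL} and \cite{DLLZ}. Let $X_k\sim\calN(\theta,\sigma_k^2)$, $1\le k\le n$, be independent. For even $n$, Xia \cite[Corollary 6]{Xia} proved that
\begin{equation}\label{eq:xia}
\big|\Med(X_1,\dots,X_n)-\theta\big|\le\frac{(nt)^{1/2}}{0.35\sum_{k=1}^n\sigma_k^{-1}}
\end{equation}
with probability at least $1-2e^{-2t}$, under the non-dispersion condition that the right-hand side is at most $\frac12\min_k\sigma_k$. The error is thus governed by the harmonic mean of the standard deviations, and about $\sqrt n$ precise observations are enough to repair a very noisy sample. Devroye, Lattanzi, Lugosi and Zhivotovskiy \cite{DLLZ} dispensed with the condition, up to logarithmic factors, by removing about $\sqrt n$ of the smallest $\sigma_k$ from the sum. Louati \cite{Lou} removed those factors and proved a lower bound of the same form for the median.

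A vector observation may be precise in some directions and noisy in others. Let $X_k\sim\calN(\theta,\Sigma_k)$ be independent in $\RR^d$, with unknown positive definite $\Sigma_k$. For $u\ne0$, put $\sigma_k(u)=(u^\top\Sigma_ku)^{1/2}$, order these numbers as $\sigma_{(1)}(u)\le\dots\le\sigma_{(n)}(u)$, and define
$$
r_j(u)=n^{1/2}\Big(\sum_{k>j}\sigma_{(k)}(u)^{-1}\Big)^{-1},\qquad 0\le j<n.
$$
We call $u$ \emph{$\kappa$-regular} if $r_0(u)\le\kappa\,\sigma_{(1)}(u)$. Xia's condition is the case $\kappa=0.175\,t^{-1/2}$. If a regular direction $u$ is given to us, then by (\ref{eq:xia}) the median of the $\ip{X_k}{u}$ estimates $\ip\theta u$ to order $r_0(u)$. But this median is not linear in $u$, so it does not define an estimator of $\theta$.

The difficulty is already visible in the plane. Let all coordinates have variance one. Let the two coordinates be independent in half of the observations and have correlation $1-s^2$ in the other half, where $s$ is small. For $u=(1,-1)$ we have $r_0(u)\asymp s/\sqrt n$. In this direction the sample mean has variance at least $1/n$. By Bahadur's representation \cite{Bah}, the coordinatewise median has asymptotic variance at least $\pi/(2n)$ for every fixed $s$. A rotation of the axes would help here. In general, the precise directions are unknown, they involve different observations, and there may be far more than $d$ of them.

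\medskip
{\it Question: up to which dimension is there a single estimator $\hat\theta$ such that $\ip{\hat\theta-\theta}{u}$ is of order $r_0(u)$ in each fixed regular direction $u$?}
\medskip

Let $\Lambda(n,d,\kappa)\in[0,\infty]$ be the infimum of the numbers $L$ for which some estimator, possibly randomized, satisfies
$$
\PP\big(|\ip{\hat\theta-\theta}{u}|>L\,r_0(u)\big)\le\tfrac1{10}
$$
for all $\theta$, all positive definite $\Sigma_1,\dots,\Sigma_n$ and all $\kappa$-regular $u$. The estimator is not told $u$. Throughout, $c$ and $C$ are positive absolute constants whose values may change. For $n\ge C$ and $n^{-1/4}\le\kappa\le1$, we prove that
\begin{equation}\label{eq:main}
\Lambda(n,d,\kappa)\ \begin{cases}\le C&\text{if }\tau\le c,\\ \ge e^{c\tau}&\text{if }\tau\ge C,\\ =\infty&\text{if }\tau\ge C\log n,\end{cases}
\qquad\text{where }\ \tau=\frac{\kappa\,d\log n}{\sqrt n}.
\end{equation}
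For fixed $\kappa$, the harmonic mean bound therefore extends up to dimension of order $\sqrt n/\log n$ and no further. The reason is that not knowing the direction costs about $d\log n$ of the most precise observations, while the non-dispersion condition provides only about $\sqrt n$ to spare. Earlier multivariate results, notably \cite{DKLP} and \cite{LM}, concern the Euclidean error or identically distributed data. We compare with them in Remarks~\ref{rmk:uniform} and~\ref{rmk:euclid}.

Section~\ref{sec:clip} studies a univariate median that can use very few precise observations. In Section~\ref{sec:upper}, we combine such medians into an estimator of $\theta$ for a scale family that includes normal, Cauchy and Laplace vectors. The lower bounds and (\ref{eq:main}) are proved in Section~\ref{sec:lower}.

\section{Concentration inequality of a clipped median for unimodal distributions}\label{sec:clip}
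Let $\zeta_1,\dots,\zeta_N$ be independent Bernoulli variables with average mean $q$. Let $B$ be an independent uniform subset of $\{1,\dots,N\}$ of size $g$, and put $Z=\sum_{k\in B}\zeta_k$. For $z>0$, $\EE z^Z$ is the $g$-th elementary symmetric mean of the numbers $\EE z^{\zeta_k}$. Maclaurin's inequality gives
\begin{equation}\label{eq:mgf}
\EE z^Z\le\big(1+q(z-1)\big)^g .
\end{equation}
Hence the binomial bounds of Chernoff and Hoeffding \cite{Hoe} apply to $Z$. With $\nu=gq$ and $x>0$,
\begin{equation}\label{eq:chernoff}
\PP(Z\le\nu/2)\le e^{-\nu/8},\qquad \PP(Z\ge\nu+x)\le e^{-2x^2/g},\qquad \PP(Z\ge x)\le e^{-x/6}\ \text{ if }x\ge2\nu .
\end{equation}

Given $p\in(0,1]$ and real numbers $z_1,\dots,z_g$, call $x\in\RR$ \emph{heavy} if at least $pg/2$ of the $z_i$ lie in $[x-\frac12,x+\frac12]$. The \emph{clipped median} $\Med_p(z_1,\dots,z_g)$ is the point of the convex hull of the heavy points that is nearest to the median. If no point is heavy, it is the median itself. For even $g$, the median is the average of the two middle values. The map $\Med_p$ is odd and translation equivariant. It is a variant of the combinations of median and mode in \cite{CDKL}, \cite{PJL} and \cite{DLLZ}.

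\begin{lemma}\label{lem:clip}
Let $V_1,\dots,V_N$ be independent, with even densities that are non-increasing on $(0,\infty)$, and suppose that $N^{-1}\sum_k\PP(|V_k|\le\frac12)\ge p$. Let $B$ be as above and $\mu=\Med_p(V_k:k\in B)$. There is an event $E$ with $\PP(E^c)\le11p^{-1}e^{-pg/24}$ such that
$$
\PP\big(\{|\mu|>t\}\cap E\big)\le2\exp(-gp^2t^2/128)\quad\text{for all }t>0 .
$$
In particular, $\|\mu\one_E\|_{L^8}\le C/(p\sqrt g)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Let $f$ be the average of the densities and $t_0=\sup\{t>0:f(t)\ge p/8\}$. Since $\int_0^{1/2}f\ge p/2$, we have $0<t_0<\infty$. Cut $(t_0,\infty)$ into consecutive half-open cells of $f$-mass $p/8$, followed by one unbounded cell of mass at most $p/8$. Cut $(-\infty,-t_0)$ symmetrically. There are at most $8/p+2$ cells, and each has length at least one.

Let $E$ be the event that $0$ is heavy and that each cell contains fewer than $pg/4$ of the sampled points. By (\ref{eq:chernoff}),
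$$
\PP(E^c)\le e^{-pg/8}+(8/p+2)e^{-pg/24}\le11p^{-1}e^{-pg/24}.
$$
If $|x|>t_0+\frac12$, then $[x-\frac12,x+\frac12]$ is covered by two cells, so $x$ is not heavy on $E$. Thus, on $E$, the point $\mu$ lies between $0$ and the median, and $|\mu|\le t_0+\frac12$.

It remains to consider $t\le t_0+\frac12$. We have
$$
\int_0^{t_0+1/2}f\ge\max\Big\{\frac p2,\frac{pt_0}8\Big\}\ge\frac p{16}\Big(t_0+\frac12\Big),
$$
and so $\int_0^tf\ge pt/16$ because $f$ is non-increasing. On $E\cap\{\mu>t\}$, at least $g/2$ sampled points exceed $t$. Their expected number is at most $g(\frac12-\frac{pt}{16})$. The second bound in (\ref{eq:chernoff}), applied to both tails, gives the claim. The moment bound follows by integration.
\end{proof}

\section{Bounds in a fixed direction for a scale family of random vectors}\label{sec:upper}

\begin{definition}[scale family]\label{def:scale}
The observations are $X_k=\theta+\Sigma_k^{1/2}\xi_k$, where each $\Sigma_k$ is positive definite and the $\xi_k$ are independent spherically symmetric vectors with densities. The first coordinate $\xi_{k1}$ of $\xi_k$ has a density that is non-increasing on $(0,\infty)$, and $\PP(|\xi_{k1}|\le\frac12)\ge\frac14$.
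\end{definition}

If $Z\sim\calN(0,I_d)$, $Z_0\sim\calN(0,1)$ and $W\sim{\rm Exp}(1)$ are independent, then $Z$, $Z/|Z_0|$ and $\sqrt{2W}Z$ are admissible choices of $\xi_k$. Their coordinates are standard normal, Cauchy and Laplace. We define $\sigma_k(u)$ and $r_j(u)$ from the $\Sigma_k$ as before. The projection $\ip{X_k-\theta}{u}$ has the law of $\sigma_k(u)\xi_{k1}$, so unimodality gives
\begin{equation}\label{eq:q}
q_k(u):=\PP\big(|\ip{X_k-\theta}{u}|\le\tfrac12\big)=\max_{x\in\RR}\PP\big(|\ip{X_k}{u}-x|\le\tfrac12\big)\ge\tfrac14\min\{1,\sigma_k(u)^{-1}\}.
\end{equation}

\subsection{The estimator}
The estimator works in $d$ rounds. Each round fits a vector, by weighted least squares, to the clipped medians of a fresh block of data in several directions. The fit is accurate on average over these directions, and its error is symmetric. Directions that were fitted badly are favoured in later rounds.

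Let $C_0$ be a large absolute constant and $n\ge2$. Put $h=\lceil C_0d\log n\rceil$, assume $160h<n$, and set
$$
p=\frac h{4n},\qquad g=\Big\lfloor\frac n{8d}\Big\rfloor\ge\frac n{16d},\qquad \Delta=\frac1{p\sqrt g}.
$$
Split the indices uniformly at random into a set $I$ of size $\lfloor n/4\rfloor$, blocks $B_1,B_1',\dots,B_d,B_d'$ of size $g$, and a remainder $R$. Then $|R|\ge n/2\ge dg$. Let
$$
U=\big\{u\in\RR^d:\ \text{some closed interval of length one contains at least $h$ of the }\ip{X_k}{u},\ k\in I\big\}.
$$
The length of the shortest interval that contains $h$ of these projections is a continuous, positively homogeneous function of $u$. Since $h>d$, it is almost surely positive at all $u\ne0$. Hence $U$ is a compact neighbourhood of $0$. Let $\calM$ be the convex hull of $\{uu^\top:u\in U\}$.

Start from $Q_0=0$, and perform the following steps for $t=1,\dots,d$.
\begin{enumerate}
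\item Let $M_t$ maximize $\tr(MQ_{t-1})+2\log\det M$ over $M\in\calM$. It is unique and positive definite. By Carath\'eodory's theorem, write it as a convex combination $M_t=\sum_iw_{ti}u_{ti}u_{ti}^\top$ with at most $2d^2$ vectors $u_{ti}\in U$, chosen by a fixed measurable rule from $(U,M_t)$. Put $|x|_t=\Delta^{-1}(x^\top M_tx)^{1/2}$.
\item For a set of indices $B$, define
$$
\mu_{ti}(B)=\Med_p\big(\ip{X_k}{u_{ti}}:k\in B\big),\qquad Y_t(B)=M_t^{-1}\sum_iw_{ti}\,\mu_{ti}(B)\,u_{ti}.
$$
Compute $v_t=Y_t(B_t)$ and $v_t'=Y_t(B_t')$.
\item Put $D_t=\dfrac{v_t-v_t'}{\Delta(1+|v_t-v_t'|_t)}$ and $Q_t=Q_{t-1}+D_tD_t^\top$.
\end{enumerate}
Finally, compute $\bar v_t=Y_t(R)$ for each $t$ and return
\begin{equation}\label{eq:est}
\hat\theta=\frac{\sum_{t=1}^da_tv_t}{\sum_{t=1}^da_t},\qquad a_t=\frac1{1+|v_t-\bar v_t|_t}.
\end{equation}
This estimator is translation equivariant. The observations indexed by $R$ enter only through the weights $a_t$.

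\subsection{The weights and the admissible directions}
Step 1 is the method of following the regularized leader from online learning \cite{CL}, with a log-determinant regularizer as in \cite{Chr}. The matrix $M_1$ is the optimal design of Kiefer and Wolfowitz \cite{KW}. The next lemma is deterministic.

\begin{lemma}\label{lem:weights}
For all $u\in U$, we have $\sum_{t=1}^d\ip{D_t}{u}^2\le6d$ and $\max_tu^\top M_t^{-1}u\le4d$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $\Psi_t=\max_{M\in\calM}\{\tr(MQ_t)+2\log\det M\}$. The first-order condition for $M_t$ reads
\begin{equation}\label{eq:foc}
\tr\big(M(Q_{t-1}+2M_t^{-1})\big)\le\tr(M_tQ_{t-1})+2d\qquad\text{for all }M\in\calM.
\end{equation}
Since $D_t^\top M_tD_t\le1$, the matrix $P=M_t^{-1}-\frac12D_tD_t^\top$ is positive definite and $\det P\ge(2\det M_t)^{-1}$. For positive definite $M\in\calM$, we use (\ref{eq:foc}) and then $\log\det(MP)\le\tr(MP)-d$ to get
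\begin{align*}
\tr(MQ_t)+2\log\det M&\le\tr(M_tQ_{t-1})+2\big(d-\tr(MP)+\log\det M\big)\\
&\le\tr(M_tQ_{t-1})-2\log\det P\ \le\ \Psi_{t-1}+2\log2 .
\end{align*}
Thus $\Psi_d\le\Psi_0+2d\log2$. The choice $M=\frac12(M_1+uu^\top)$ gives $\Psi_d\ge\frac12u^\top Q_du+\Psi_0-2d\log2$. Therefore $u^\top Q_du\le8d\log2\le6d$, which is the first claim. It implies $\tr(M_tQ_{t-1})\le6d$. The second claim now follows from (\ref{eq:foc}) with $M=uu^\top$.
\end{proof}

Call a set of indices $B$ \emph{rich} if $\sum_{k\in B}q_k(u)\ge h/4$ for all $u\in U\setminus\{0\}$. Here $q_k$ is the non-random function in (\ref{eq:q}). The following proof uses the ghost sample of Vapnik and Chervonenkis \cite{VC}.

\begin{lemma}\label{lem:U}
With probability at least $1-1/(2n)$, the set $R$ is rich and $U$ contains every $u$ with $\sum_{k=1}^nq_k(u)\ge40h$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:U}]
Let $(X_k')$ be an independent copy of the sample. For a closed slab $A\subset\RR^d$, let
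$$
N_I=\#\{k\in I:X_k\in A\},\qquad N_R'=\#\{k\in R:X_k'\in A\},
$$
and let $W$ be the number of the $2n$ points that lie in $A$. Condition on the unordered pairs $\{X_k,X_k'\}$. Then $W$ is fixed, and (\ref{eq:chernoff}) applies to $N_I$ and $N_R'$. The mean of $N_I$ lies in $[W/10,W/8]$, and that of $N_R'$ is at least $W/4$. So each of the implications
\begin{equation}\label{eq:ghost}
W\le4h\Rightarrow N_I<h,\qquad W>4h\Rightarrow N_R'>h/2,\qquad W\ge20h\Rightarrow N_I\ge h
\end{equation}
fails with probability at most $e^{-h/8}$. Halfspaces have VC dimension $d+1$, so slabs cut out at most $(2n+1)^{2d+2}$ subsets of the $2n$ points. For large $C_0$, it follows that (\ref{eq:ghost}) holds for all slabs with probability at least $1-1/(4n)$.

Now fix a sample and a partition for which the conclusion of the lemma fails. It suffices to show that (\ref{eq:ghost}) then fails for some slab with conditional probability at least $\frac12$.

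Suppose that $\sum_{k\in R}q_k(u)<h/4$ for some nonzero $u\in U$. There is a slab $A=\{x:|\ip xu-x_0|\le\frac12\}$ with $N_I\ge h$. By (\ref{eq:q}) and Markov's inequality, $N_R'\le h/2$ with conditional probability at least $\frac12$. This contradicts one of the first two implications.

Suppose instead that $u\notin U$ and $\sum_kq_k(u)\ge40h$. For $A=\{x:|\ip{x-\theta}{u}|\le\frac12\}$ we have $N_I<h$. By (\ref{eq:chernoff}), at least $20h$ of the $X_k'$ lie in $A$ with probability at least $\frac12$. This contradicts the third implication.
\end{proof}

\subsection{The harmonic mean bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that $n\ge2$, that $j_*=\lceil Cd\log n\rceil<n$, and that $X_1,\dots,X_n$ belong to the scale family of Definition~\ref{def:scale}. Then there is an event $G$, not depending on $u$, with $\PP(G)\ge1-1/n$, such that the estimator (\ref{eq:est}) satisfies
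$$
\EE\big[\ip{\hat\theta-\theta}{u}^2\,\one_G\big]\le C\,r_{j_*}(u)^2\qquad\text{for every }u\ne0 .
$$
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By equivariance, assume $\theta=0$. Since $r_j$ increases with $j$, it suffices to prove the bound with $j=160h$ in place of $j_*$.

Reveal the index sets in the order $I,B_1,B_1',\dots,B_d,B_d',R$, each together with its observations. Let $\calF_0$ be the $\sigma$-field generated after $I$, and let $\calF_t^-$ and $\calF_t$ be those generated after $B_t$ and after $B_t'$. The $u_{ti}$ and $w_{ti}$ are $\calF_{t-1}$-measurable. Given the past, the next block is a uniform subset of the unused indices, and the unused observations keep their original independent laws.

\emph{Step 1: the event $G$.} Whenever the unused indices form a rich set, Lemma~\ref{lem:clip} applies conditionally to the next index set in each direction $u_{ti}\ne0$. For $R$ we take $N=g=|R|$ in that lemma. If $u_{ti}=0$, then $\mu_{ti}=0$. Since $pg\ge(C_0/64)\log n$, each exceptional event has conditional probability at most $n^{-5}$ for large $C_0$.

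Let $G$ be the intersection of the event of Lemma~\ref{lem:U} with the events $E$ attached to all $\mu_{ti}(B_t)$ and $\mu_{ti}(R)$. There are at most $4d^3\le n^3$ of the latter. On the event of Lemma~\ref{lem:U} the unused indices always form a rich set, because they include $R$. Hence $\PP(G)\ge1-1/n$.

For $Y=Y_t(B)$ we have $Y^\top M_tY=\sum_iw_{ti}\mu_{ti}(B)\ip{Y}{u_{ti}}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:wls}
|Y_t(B)|_t^2\le\Delta^{-2}\sum_iw_{ti}\,\mu_{ti}(B)^2 .
\end{equation}
By Lemma~\ref{lem:clip}, Jensen's inequality and $|R|\ge dg$,
\begin{equation}\label{eq:moments}
\big\||v_t|_t\one_G\big\|_{L^8}\le C,\qquad\big\||\bar v_t|_t\one_G\big\|_{L^8}\le Cd^{-1/2}.
\end{equation}

\emph{Step 2: normalizing $u$.} The claim is homogeneous in $u$, so assume $\sum_{k>j}\sigma_{(k)}(u)^{-1}=j$. Then $r_j(u)=\sqrt n/j$. Moreover $\sum_k\min\{1,\sigma_k(u)^{-1}\}\ge j$: either $\sigma_{(j+1)}(u)\le1$, or the terms with $k>j$ already sum to $j$. By (\ref{eq:q}), $\sum_kq_k(u)\ge40h$. Hence $u\in U$ on $G$.

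\emph{Step 3: a martingale.} Let $H_t$ be the event that $u\in U$ and that the indices left after $B_t$ is drawn form a rich set. It contains $G$. It is determined by $\calF_{t-1}$ and the set $B_t$, without the observations in $B_t$. Define
$$
\eta_t=\one_{H_t}\frac{\ip{v_t}{u}}{\Delta(1+|v_t|_t)},\qquad\Gamma=\sum_{t=1}^d\eta_t^2 .
$$
The vector $v_t$ is an odd function of the observations in $B_t$, so $\EE[\eta_t\mid\calF_{t-1}]=0$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:weights}, $\eta_t^2\le\one_{H_t}u^\top M_t^{-1}u\le4d$.

Condition on $\calF_t^-$ and suppose that $H_t$ holds. By Lemma~\ref{lem:clip}, (\ref{eq:wls}) and Markov's inequality, there is an absolute constant $C_1$ such that $|v_t'|_t\le C_1$ with probability at least $\frac12$. The conditional law of $v_t'$ is symmetric. So, with probability at least $\frac14$, we have both $|v_t'|_t\le C_1$ and $\ip{v_t}{u}\ip{v_t'}{u}\le0$. In that case $|\ip{D_t}{u}|\ge|\eta_t|/(1+C_1)$. Therefore
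$$
\eta_t^2\le4(1+C_1)^2\,\one_{\{u\in U\}}\,\EE\big[\ip{D_t}{u}^2\mid\calF_t^-\big].
$$
Since $\{u\in U\}\in\calF_0$, Lemma~\ref{lem:weights} yields $\EE\big[\sum_{s>t}\eta_s^2\mid\calF_t\big]\le Cd$ for $0\le t\le d$. In particular $\EE\Gamma\le Cd$, and
$$
\EE\Gamma^2\le2\,\EE\sum_t\eta_t^2\sum_{s\ge t}\eta_s^2\le2(4d+Cd)\,\EE\Gamma\le Cd^2 .
$$
Burkholder's inequality \cite{Bur} for martingale differences states that $\EE(\sum_t\eta_t)^4\le C\,\EE\Gamma^2$. Thus
\begin{equation}\label{eq:mart}
\Big\|\sum_t\eta_t\Big\|_{L^4}+\big\|\Gamma^{1/2}\big\|_{L^4}\le C\sqrt d .
\end{equation}

\emph{Step 4: the final average.} On $G$ we have $a_t\ip{v_t}{u}=\Delta\,\eta_t\,a_t(1+|v_t|_t)$. The triangle inequality gives $|a_t(1+|v_t|_t)-1|\le|\bar v_t|_t$. Hence, on $G$,
$$
|\ip{\hat\theta}{u}|\le\frac\Delta d\,T_1\Big(\Big|\sum_t\eta_t\Big|+\Gamma^{1/2}T_2\Big),\qquad T_1=\frac d{\sum_ta_t},\quad T_2=\Big(\sum_t|\bar v_t|_t^2\Big)^{1/2}.
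$$
A harmonic mean is at most the arithmetic mean, so $T_1\le1+d^{-1}\sum_t(|v_t|_t+|\bar v_t|_t)$. By (\ref{eq:moments}), both $T_1\one_G$ and $T_2\one_G$ have $L^8$ norm at most $C$. H\"older's inequality and (\ref{eq:mart}) now give
$$
\big\|\ip{\hat\theta}{u}\one_G\big\|_{L^2}\le\frac{C\Delta}{\sqrt d}=\frac{4Cn}{h\sqrt{gd}}\le\frac{16C\sqrt n}{h}=2560\,C\,r_j(u).
$$
This proves the theorem.
\end{proof}

\begin{corollary}\label{cor:regular}
In the setting of Theorem~\ref{thm:upper}, suppose that $u$ is $\kappa$-regular and $\kappa j_*\le\sqrt n/2$. Then, for all $t>0$,
$$
\PP\bigg(|\ip{\hat\theta-\theta}{u}|>\frac{t\,n^{1/2}}{\sum_{k=1}^n\sigma_k(u)^{-1}}\bigg)\le\frac C{t^2}+\frac1n .
$$
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:regular}]
The removed terms sum to at most
$$
\frac{j_*}{\sigma_{(1)}(u)}\le\frac{\kappa j_*}{r_0(u)}\le\frac12\sum_{k=1}^n\sigma_k(u)^{-1}.
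$$
So $r_{j_*}(u)\le2r_0(u)$, and we apply Markov's inequality on $G$.
\end{proof}

\begin{remark}\label{rmk:uniform}
The direction must be fixed before the data are drawn. For normal vectors with $\Sigma_k=I_d$, the supremum of $|\ip{\hat\theta-\theta}{u}|/r_0(u)$ equals $\sqrt n\,\|\hat\theta-\theta\|_2$, whose minimax order is $\sqrt d$. Any argument that bounds all directions at once, such as the usual analysis of Tukey's median \cite{Tuk}, must therefore lose a factor $\sqrt d$. Lugosi and Mendelson \cite{LM} obtained direction-dependent bounds that hold for all $u$ at once. They treat i.i.d.\ vectors under a moment equivalence assumption. Their bounds involve the variance in direction $u$ and an additive term in the eigenvalues of the covariance matrix.
\end{remark}

\begin{remark}\label{rmk:euclid}
Since $G$ does not depend on $u$, Theorem~\ref{thm:upper} gives
$$
\EE\big[\|\hat\theta-\theta\|_2^2\one_G\big]\le C\inf\sum_{i=1}^dr_{j_*}(u_i)^2,
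$$
where the infimum is over orthonormal bases. The multivariate results in \cite{CDKL}, \cite{PJL} and \cite{CV} deal mainly with spherical observations. Diakonikolas, Kane, Liu and Pittas \cite{DKLP} allow general covariances and assume that a fraction of them satisfy $\Sigma_k\preceq I_d$. In that model, given enough such observations, they attain the optimal Euclidean error up to logarithmic factors in polynomial time, and we do not improve on their rate. Our bound needs no observation to be precise in every direction. For example, let $u_1,\dots,u_d$ be an unknown orthonormal basis, and suppose that for each $i$ at least $n/d\ge2j_*$ observations have $\sigma_k(u_i)\le1$. Then $r_{j_*}(u_i)\le2d/\sqrt n$, so the Euclidean error is $O_P(d^{3/2}n^{-1/2})$ however large the norms of all the $\Sigma_k$ are.
\end{remark}

\section{Lower bounds for independent normal random vectors}\label{sec:lower}
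We now show that $m$ precise observations may be of no use when their direction is unknown. The proof combines Le Cam's two-point argument with the truncated second moment method; see \cite{IS}. Liang and Yuan \cite{LY} obtained univariate lower bounds by hiding precise observations among noisy ones. Here we hide the direction in which they are precise.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $d\ge3$, $1\le m\le n/10$ and $0<s\le\frac12$ satisfy
\begin{equation}\label{eq:cond}
m\cdot\min\bigg\{1,\ \frac{\log\big(2+m/(ns)\big)}{\log(n/m)}\bigg\}\le c_0\,d .
\end{equation}
For every estimator $\hat\theta$, possibly randomized, there are $\theta$, positive definite $\Sigma_1,\dots,\Sigma_n$ and $u\ne0$ such that at least $m$ of the $\sigma_k(u)$ equal $s$, the others lie in $[1,2]$, and
$$
\PP\Big(|\ip{\hat\theta-\theta}{u}|\ge\frac1{20\sqrt n}\Big)\ge\frac16
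$$
for independent $X_k\sim\calN(\theta,\Sigma_k)$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the covariances.} Put $a=\sqrt{1-s^2}$ and write $X_k-\theta=(y_k,x_k)\in\RR\times\RR^{d-1}$. Draw independently a uniform unit vector $b\in\RR^{d-1}$, a uniform subset $S\subset\{m+1,\dots,n\}$ of size $2m$, and uniform signs $\omega_k$. Set
$$
\Sigma_k=\begin{pmatrix}1&0\\0&s^2I_{d-1}\end{pmatrix}\ \ (k\le m),\qquad
\Sigma_k=\begin{pmatrix}1&a\omega_kb^\top\\a\omega_kb&I_{d-1}\end{pmatrix}\ \ (k\in S),
$$
and $\Sigma_k=I_d$ otherwise. Let $\omega$ be a sign taken by at least $m$ of the $\omega_k$, $k\in S$, and put
$$
u'=(1,-a\omega b),\qquad u''=(0,\omega b).
$$
For $k\in S$, the variance $\sigma_k(u')^2$ is $s^2$ if $\omega_k=\omega$ and $4-3s^2$ if not. For the other $k$ it is $1+a^2s^2$ or $1+a^2$. Also, $\sigma_k(u'')$ is $s$ for $k\le m$ and $1$ for $k>m$. So both directions have the required standard deviations. Their combination $u'+au''$ is the first coordinate vector $e_1$.

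Let $P$ be the law of $(y_k,x_k)_{k\le n}$ averaged over $b$, $S$ and the signs. Let $P_0$ be the law obtained with $S=\emptyset$, and let $\EE_0$ be its expectation. We will show that $\|P-P_0\|_{\rm TV}\le0.08$.

\emph{Step 2: one observation.} Let $K_r$ be the density of a standard normal pair with correlation $r$ relative to an independent pair. Mehler's formula (see \cite{Jan}) states that $K_r(y,z)=\sum_{i\ge0}r^i\phi_i(y)\phi_i(z)$, where the $\phi_i$ are the orthonormal Hermite polynomials. The explicit normal density gives
$$
K_r(y,y)=(1-r^2)^{-1/2}\exp\Big(\frac{ry^2}{1+r}\Big)\le(1-r^2)^{-1/2}e^{y^2/2}.
$$
After averaging over $\omega_k$, the likelihood ratio of an observation in $S$ is
$$
\ell_b(y,x)=\tfrac12\big[K_a(y,\ip bx)+K_{-a}(y,\ip bx)\big].
$$
Let $(y,x)\sim\calN(0,I_d)$. For unit vectors $b,b'$, put $\rho=\ip b{b'}$ and $r=a^2\rho$. The expectation of $\phi_i(\ip bx)\phi_{i'}(\ip{b'}x)$ is $\rho^i$ if $i=i'$ and zero otherwise. Hence $\EE[\ell_b\mid y]=1$ and
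$$
\EE[\ell_b\ell_{b'}\mid y]=\sum_{i\ {\rm even}}r^i\phi_i(y)^2=\tfrac12\big[K_r(y,y)+K_{-r}(y,y)\big].
$$
Since $1-r^2\ge\max\{s^2,1-\rho^2\}$, we obtain
\begin{equation}\label{eq:kernel}
\EE[\ell_b\ell_{b'}]=\frac1{1-r^2}\le\frac1{1-\rho^2},\qquad\EE[\ell_b\ell_{b'}\mid y]\le s^{-1}e^{y^2/2}.
\end{equation}

\emph{Step 3: the second moment.} Define
$$
L=\EE_{S,b}\bigg[\one\Big\{\sum_{k\in S}y_k^2\le200m\Big\}\prod_{k\in S}\ell_b(y_k,x_k)\bigg]\le\frac{dP}{dP_0}.
$$
Conditioning on the $y_k$ and using Markov's inequality, we get $\EE_0L\ge0.99$. Let $(S',b')$ be an independent copy of $(S,b)$, and put
$$
J=|S\cap S'|,\qquad z=\frac1{1-\ip b{b'}^2},\qquad\varepsilon=\frac{2m}{n-m}.
$$
Write $L^2$ as an average over the two copies. Given both copies, the $P_0$-expectation of the product is at most $z^J$, by dropping the indicators and using the first bound in (\ref{eq:kernel}). It is also at most $e^{100m}s^{-J}$, by conditioning on the $y_k$ and using the second bound. We average over $S$ and $S'$ with (\ref{eq:mgf}) and find
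\begin{equation}\label{eq:second}
\EE_0L^2\le\EE\min\Big\{\big(1+\varepsilon(z-1)\big)^{2m},\ e^{100m}(1+\varepsilon/s)^{2m}\Big\}.
\end{equation}

We claim that this minimum is at most $z^\beta$, where
$$
\beta=\min\{2m,\beta_1\},\qquad\beta_1=2m\,\frac{50+\log(1+\varepsilon/s)}{\log(1/\varepsilon)}.
$$
The first term is always at most $z^{2m}$. The second term equals $\varepsilon^{-\beta_1}$, which is at most $z^{\beta_1}$ if $z\ge1/\varepsilon$. Now let $1\le z\le1/\varepsilon$. The function $\log(1+\varepsilon(z-1))$ is convex in $\log z$, vanishes at $z=1$, and is at most $\log2$ at $z=1/\varepsilon$. So the first term is at most $z^{2m\log2/\log(1/\varepsilon)}\le z^{\beta_1}$. This proves the claim.

Put $\alpha=(d-2)/2\ge d/6$. Since $m\le n/10$, we have $\varepsilon\le20m/(9n)$ and $\log(1/\varepsilon)\ge\frac12\log(n/m)$. Thus $\beta$ is at most an absolute multiple of the left-hand side of (\ref{eq:cond}), and $\beta\le\alpha/1000$ for small $c_0$. The variable $1/z$ has the ${\rm Beta}(\alpha,\frac12)$ law. This law is stochastically larger than ${\rm Beta}(\alpha,1)$, because the ratio of their densities is increasing. By (\ref{eq:second}),
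$$
\EE_0L^2\le\EE z^\beta\le\frac\alpha{\alpha-\beta}\le1.002 .
$$
It follows that $\EE_0(1-L)^2\le0.022$, and
$$
\|P-P_0\|_{\rm TV}\le\EE_0(1-L)_+=\tfrac12\big(\EE_0|1-L|+1-\EE_0L\big)\le\tfrac12\big(\sqrt{0.022}+0.01\big)\le0.08 .
$$

\emph{Step 4: two values of $\theta$.} Take $\theta=\pm\delta e_1$ with $\delta=1/(10\sqrt n)$. The corresponding translates of $P_0$ are at total variation distance $2\Phi(0.1)-1\le0.08$, where $\Phi$ is the standard normal distribution function. So the translates of $P$ are at distance at most $0.24$. The test based on the sign of $\ip{\hat\theta}{e_1}$ must then err with probability at least $0.38$ under one of them. Hence, for one value of $\theta$ and one realization of $b$, $S$ and the signs,
$$
\PP\big(|\ip{\hat\theta-\theta}{e_1}|\ge\delta\big)\ge0.38 .
$$
Since $e_1=u'+au''$ and $a\le1$, one of $u\in\{u',u''\}$ satisfies $\PP(|\ip{\hat\theta-\theta}{u}|\ge\delta/2)\ge0.19>\frac16$.
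\end{proof}

\begin{corollary}\label{cor:threshold}
The bounds (\ref{eq:main}) hold for all $n\ge C$, $d\ge1$ and $n^{-1/4}\le\kappa\le1$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $\tau\le c$, then $\kappa j_*\le\sqrt n/2$, and in particular $j_*<n$. Corollary~\ref{cor:regular} gives $\Lambda\le C$.

Now let $\tau\ge C$, which forces $d\ge3$. Take $m=\lceil\sqrt n/\kappa\rceil\le2\sqrt n/\kappa$. For large $n$ we have $m\le n/10$ and $\log(n/m)\ge\frac15\log n$. For $K\ge2$, put $s=m/(nK)$. Any direction with the standard deviations described in Theorem~\ref{thm:lower} has $\sigma_{(1)}(u)=s$ and
$$
r_0(u)\le\frac{s\sqrt n}m=\frac1{K\sqrt n}.
$$
It is $\kappa$-regular because $\sqrt n/m\le\kappa$. So $\Lambda\ge K/20$ whenever (\ref{eq:cond}) holds.

Since $\log(2+K)\le2\log K$, the left-hand side of (\ref{eq:cond}) is at most $20d\tau^{-1}\log K$. We may therefore take $K=e^{c_0\tau/20}$, which gives $\Lambda\ge e^{c\tau}$. If $\tau\ge(2/c_0)\log n$, then $m\le c_0d$. In that case (\ref{eq:cond}) holds for every $K$, and $\Lambda=\infty$.
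\end{proof}

The number of terms removed in Theorem~\ref{thm:upper} also has the right order, including its logarithm.

\begin{corollary}\label{cor:trim}
Fix $\gamma>0$. Let $n\to\infty$ with $3\le d\le n^{1-\gamma}$ and $j=o(d\log n)$. There are numbers $L_n\to\infty$ such that, for large $n$, every estimator satisfies
$$
\PP\big(|\ip{\hat\theta-\theta}{u}|\ge L_n\,r_j(u)\big)\ge\tfrac16
$$
for some independent $X_k\sim\calN(\theta,\Sigma_k)$ and some $u\ne0$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:trim}]
Take $m=2j+1=o(d\log n)$. For large $n$ we have $m\le n/10$ and $\log(n/m)\ge\frac\gamma2\log n$. So (\ref{eq:cond}) holds with $s=m/(nK_n)$ for some sequence $K_n\to\infty$. The direction given by Theorem~\ref{thm:lower} has $r_j(u)\le s\sqrt n/(m-j)\le2/(K_n\sqrt n)$. Take $L_n=K_n/40$.
\end{proof}

\section{Discussion}
For normal vectors with unknown covariances and a fixed non-dispersion constant, one estimator attains Xia's harmonic mean bound in each fixed regular direction when $d\le c\sqrt n/\log n$. No estimator does so when $d\gg\sqrt n/\log n$. Three questions remain. First, Corollary~\ref{cor:regular} has a polynomial tail, while (\ref{eq:xia}) is sub-Gaussian, and we do not know how the threshold depends on a vanishing failure probability. Second, above the threshold we have only bounded $\Lambda$ from below. It would be interesting to know whether the growth $e^{c\tau}$ is correct up to the constant in the exponent. Third, Step 1 of our estimator optimizes over all directions in which some $h$ observations lie in a thin slab, and we have not studied the computational cost of attaining the bound.

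\begin{thebibliography}{99}
\bibitem{Bah} R.~R. Bahadur. A note on quantiles in large samples. \emph{Ann. Math. Statist.}, 37:577--580, 1966.
\bibitem{Bur} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.
\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CDKL} F.~Chierichetti, A.~Dasgupta, R.~Kumar and S.~Lattanzi. Learning entangled single-sample Gaussians. In \emph{SODA}, 2014.
\bibitem{Chr} P.~Christiano. Online local learning via semidefinite programming. In \emph{STOC}, 2014.
\bibitem{CV} S.~Compton and G.~Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. In \emph{STOC}, 2024. arXiv:2312.02417.
\bibitem{DLLZ} L.~Devroye, S.~Lattanzi, G.~Lugosi and N.~Zhivotovskiy. On mean estimation for heteroscedastic random variables. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 59, 2023. arXiv:2010.11537.
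\bibitem{DKLP} I.~Diakonikolas, D.~M. Kane, S.~Liu and T.~Pittas. Entangled mean estimation in high-dimensions. arXiv:2501.05425, 2025.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.
\bibitem{LY} Y.~Liang and H.~Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. In \emph{COLT}, 2020.
\bibitem{Lou} S.~Louati. Performance of the empirical median for location estimation in heteroscedastic settings. arXiv:2501.16956, 2025.
\bibitem{LM} G.~Lugosi and S.~Mendelson. Multivariate mean estimation with direction-dependent accuracy. arXiv:2010.11921, 2020.
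\bibitem{MW} I.~Mizera and J.~A. Wellner. Necessary and sufficient conditions for weak consistency of the median of independent but not identically distributed random variables. \emph{Ann. Statist.}, 26:672--691, 1998.
\bibitem{PJL} A.~Pensia, V.~Jog and P.-L. Loh. Estimating location parameters in sample-heterogeneous distributions. \emph{Inf. Inference}, 11, 2022.
\bibitem{Tuk} J.~W. Tukey. Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians}, volume 2, pages 523--531, 1975.
\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.
\bibitem{Xia} D.~Xia. Non-asymptotic bounds for percentiles of independent non-identical random variables. \emph{Statist. Probab. Lett.}, 152:111--120, 2019.
\end{thebibliography}

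\end{document}
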